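# A SHORT PROOF OF THE LINEAR CONVERGENCE OF KHOBOTOV'S ALGORITHM FOR STRONGLY MONOTONE, LIPSCHITZ VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Khobotov's inequality for monotone mappings is derived from the nonnegativity of a single quadratic function. For strongly monotone, Lipschitz mappings, the same computation gives Marcotte's linear convergence theorem, from the first iteration onwards. A factor $L^2$, present in Marcotte's proof but missing from his statement, is restored; an example shows that the statement is false without it.

Key words: variational inequalities, extragradient method, linear convergence.

## RÉSUMÉ

L'inégalité de Khobotov pour les applications monotones est déduite de la positivité d'une seule fonction quadratique. Dans le cas fortement monotone et lipschitzien, le même calcul donne le théorème de convergence linéaire de Marcotte, dès la première itération. Un facteur $L^2$, omis dans l'énoncé original, est rétabli ; un exemple montre que l'énoncé est faux sans lui.

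Mots clés : inéquations variationnelles, extragradient, convergence linéaire.

## 1. Khobotov's algorithm.

Let $\Phi\subseteq R^n$ be nonempty, closed and convex, and let $F:\Phi\to R^n$ satisfy, for some $l\ge0$,

$$\langle F(x)-F(y),x-y\rangle\ge l\|x-y\|^2\qquad\forall x,y\in\Phi. \tag{1}$$

This is monotonicity when $l=0$ and strong monotonicity when $l>0$. Write $S$ for the set of points $x^*\in\Phi$ such that

$$\langle F(x^*),x^*-y\rangle\le0\qquad\forall y\in\Phi. \tag{2}$$

Khobotov's algorithm [4] is the extragradient method of Korpelevich [5] with variable steps. From $x^0\in\Phi$ it computes

$$\bar x^k=\mathrm{Proj}_\Phi(x^k-\alpha_kF(x^k)),\qquad x^{k+1}=\mathrm{Proj}_\Phi(x^k-\alpha_kF(\bar x^k)). \tag{3}$$

The steps are controlled through the ratio

$$\theta_k=\alpha_k\,\frac{\|F(x^k)-F(\bar x^k)\|}{\|x^k-\bar x^k\|}\qquad(\theta_k=0\text{ if }x^k=\bar x^k).$$

Marcotte's report [6] contains two theorems: Khobotov's inequality, and a linear rate built on it. Both are proved here. The only property of projections needed is that $p=\mathrm{Proj}_\Phi(u)$ is characterized, among the points of $\Phi$, by

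$$\langle u-p,w-p\rangle\le0\qquad\forall w\in\Phi. \tag{4}$$

It has the following consequence. *If $Q(w)=\|w\|^2-2\langle u,w\rangle+c$ is nonnegative on $\Phi$, then*

$$\|\mathrm{Proj}_\Phi(u)-w\|^2\le Q(w)\qquad\forall w\in\Phi. \tag{5}$$

Indeed, $Q(w)-\|p-w\|^2=Q(p)-2\langle u-p,w-p\rangle\ge0$.

Khobotov's inequality is the case $l=0$ of the next statement.

**Theorem 1 (after Khobotov [4]).** *Assume (1) with $l\ge0$. For any steps $\alpha_k\ge0$ and any $x^*\in S$, the iterates (3) satisfy*

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-(1-\theta_k^2)\|x^k-\bar x^k\|^2-2\alpha_kl\,\|\bar x^k-x^*\|^2. \tag{6}$$

**Proof.** The statement is invariant under translation, so take $\bar x^k=0$. Let $a=x^k-\alpha_kF(x^k)$ and $u=x^k-\alpha_kF(0)$ be the two points projected in (3). Since $a$ projects to $0$, (4) gives $\langle a,w\rangle\le0$ on $\Phi$. Hence

$$Q(w)\stackrel{\rm def}{=}\|w\|^2-2\langle u,w\rangle+\|u-a\|^2=\|w-u+a\|^2-2\langle a,w\rangle \tag{7}$$

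is nonnegative on $\Phi$. As $\|u-a\|=\theta_k\|x^k\|$, (5) yields

$$\|x^{k+1}-x^*\|^2\le Q(x^*)=\|x^k-x^*\|^2-(1-\theta_k^2)\|x^k\|^2+2\alpha_k\langle F(0),x^*\rangle.$$

Finally, $\langle F(0),x^*\rangle\le\langle F(x^*),x^*\rangle-l\|x^*\|^2\le-l\|x^*\|^2$ by (1) and (2). □

## 2. The rate of convergence.

Suppose now that $l>0$ and that $F$ is Lipschitz with constant $L\ge l$. (The inequality $L\ge l$ is automatic unless $\Phi$ is a single point, in which case there is nothing to prove.) Then $S$ consists of one point $x^*$; the appendix recalls the standard argument.

The steps are chosen as in [6]. The acceptance threshold is called $\sigma$ here, because [6] uses $\beta$ for two different constants.

**Primal algorithm**

1. Fix $\sigma\in(0,1)$, a positive trial step and $x^0\in\Phi$. Set $k=0$.
2. With $\alpha_k$ equal to the trial step, compute $\bar x^k$ and $\theta_k$.
3. If $\theta_k\le\sigma$, compute $x^{k+1}$ by (3) and increase $k$ by one. Otherwise replace the trial step by a smaller positive number.
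4. Return to step 2.

Since $\theta_k\le\alpha_kL$, a trial step of at most $\sigma/L$ is never changed again. The accepted steps are therefore nonincreasing, with a limit $\alpha_\infty>0$. Any reduction rule that does not reject forever is allowed. The rule suggested in [6] qualifies, since it at least halves the step.

**Theorem 2 (after Marcotte [6]).** *Let $F$ be strongly monotone with constant $l>0$ and Lipschitz with constant $L$. For every $k\ge0$ and every $\gamma\ge1/(2\alpha_kl)$, the iterates of the primal algorithm satisfy*

$$\|x^{k+1}-x^*\|^2\le\frac{\theta_k^2+\gamma}{1+\gamma}\,\|x^k-x^*\|^2. \tag{8}$$

*In particular, they converge linearly to $x^*$. Moreover, if $0<\alpha<\liminf\alpha_k$ and $\beta=\frac1l(L+\frac1\alpha)$, then for every $k\ge0$*

$$\|x^{k+1}-x^*\|^2\le\frac{\alpha_k^2L^2+\beta^2}{1+\beta^2}\,\|x^k-x^*\|^2. \tag{9}$$

**Proof.** Put $r=\|x^k-\bar x^k\|$ and $s=\|\bar x^k-x^*\|$. By the triangle and Cauchy–Schwarz inequalities,

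$$\|x^k-x^*\|^2\le(r+s)^2\le(1+\gamma)(r^2+s^2/\gamma).$$

Since $0\le\theta_k<1$ and $2\alpha_kl\ge1/\gamma$, the amount subtracted in (6) is at least

$$(1-\theta_k^2)(r^2+s^2/\gamma)\ge\frac{1-\theta_k^2}{1+\gamma}\,\|x^k-x^*\|^2.$$

This proves (8). With $\gamma=1/(2\alpha_\infty l)$, the factor in (8) is at most the constant $(\sigma^2+\gamma)/(1+\gamma)<1$, so convergence is linear. For (9), use $\theta_k\le\alpha_kL$ and take $\gamma=\beta^2$, which is admissible because $\beta\ge1$ and $\beta\ge1/(\alpha_kl)$. □

**Remark.** The proof of (8) uses only $\alpha_k>0$ and the acceptance test. If steps are also allowed to increase, with $\liminf\alpha_k>0$, convergence is still linear, and (9) holds whenever $\alpha_k\ge\alpha$, hence for all large $k$.

## 3. Numerical examples.

Two examples with $\Phi=R$ and $x^*=0$ explain the departures from [6].

**The printed statement.** Estimate (9) is the one reached in the last line of the proof in [6]. The statement there has $\liminf\{x^k\}$ in place of $\liminf\alpha_k$, and $\alpha_k^2$ in place of $\alpha_k^2L^2$. The version without $L^2$ follows from (9) when $L\le1$, but it is false in general.

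Take $F(x)=10x$, $l=L=10$, $\sigma=0.95$, $x^0=1$ and trial step $0.095$. Every step is accepted, and $x^{k+1}=0.9525\,x^k$. The ratio of squared distances thus exceeds $0.9$ for all $k$. For $\alpha=1/11$ we have $\beta=2.1$, and the printed factor is $(0.095^2+4.41)/5.41<0.82$.

**The printed proof.** The argument in [6] uses the inequality

$$\|x^k-x^*\|^2\le\|x^k-\bar x^k\|^2+\|\bar x^k-x^*\|^2.$$

For $F(x)=x$, $x^k=1$ and $\alpha_k=1/2$, this reads $1\le1/2$. Theorem 2 shows that (9) is nevertheless correct.

## Conclusion.

Linear convergence of the extragradient method is classical; see also Tseng [9]. The contribution of this note is the derivation.

The shortest earlier argument that I know for inequalities of type (6) is the one used by Nemirovski [7, Lemma 3.1], given compactly by Cohen, Sidford and Tian [2, Proposition 1 with Lemma 1]. Huang and Zhang [3, Section 2.1] carry out such an argument in full for (3), with a constant step and a strongly monotone mapping. It writes a three-point inequality for each projection and adds the two. It then bounds the cross term $\langle F(x^k)-F(\bar x^k),x^{k+1}-\bar x^k\rangle$ by the Cauchy–Schwarz and Young inequalities.

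The present proof is simpler in the following respects:

1. The second three-point inequality, the formation of the cross term and its two estimates are all replaced by the expansion of one square, (7).
2. The new iterate enters only through (5). The distances $\|x^{k+1}-x^k\|$ and $\|x^{k+1}-\bar x^k\|$, which the usual proof introduces and later cancels, never appear.
3. The error bound for $\|\bar x^k-x^*\|$, which takes up most of the rate proof in [6], is not needed. Neither is the condition $\alpha_kL<1$, which the algorithm does not enforce and without which (9) alone gives no contraction.

The ingredients are not new. Observation (5) restates the classical inequality $\|p-w\|^2\le\|u-w\|^2-\|u-p\|^2$, and the square in (7) is the one that underlies Young's inequality in the usual proof. Arguing through the optimal value of a quadratic model is in the spirit of Nesterov [8]. Coordinates adapted to an extragradient step are used, for another estimate, in [1]. The saving in item 3 comes from keeping the strong monotonicity term in (6), as is done in [3] and, for a related adaptive method, in [10, Theorem 5.2]. What I have not seen elsewhere is the reduction of (6) to the identity (7), which accounts for items 1 and 2.

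## APPENDIX

### EXISTENCE AND UNIQUENESS OF THE SOLUTION

Under the assumptions of Section 2, let $t=l/L^2$ and $T(x)=\mathrm{Proj}_\Phi(x-tF(x))$. By (4), the fixed points of $T$ are exactly the points of $S$.

If $p,p'$ are the projections of $u,u'$, adding two instances of (4) gives $\|p-p'\|^2\le\langle u-u',p-p'\rangle$. The projection is therefore nonexpansive, and for $x,y\in\Phi$,

$$\|T(x)-T(y)\|^2\le(1-2tl+t^2L^2)\|x-y\|^2=(1-l^2/L^2)\|x-y\|^2.$$

Thus $T$ is a contraction of the nonempty complete set $\Phi$, and by Banach's theorem it has exactly one fixed point. □
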